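# Sharp limits on componentwise damping in Levenberg-Marquardt methods for complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We determine how unequal the damping parameters of a Levenberg-Marquardt method may be. The residual map $G$ is assumed to have a Lipschitz Jacobian and a local error bound near a solution. The linear systems are solved exactly, and the eigenvalues of the damping matrix lie between positive multiples of $\|G\|^{1+s}$ and $\|G\|$. With unit steps, local convergence is guaranteed if and only if $s<1$. Diagonal damping then gives quadratic convergence, whereas general symmetric damping guarantees only order $2-s$. On an open dense subset of the solutions, the threshold for diagonal damping rises to $3/2$. With a line search the threshold is $2$, and we find the exact worst-case rate for every $s<2$. All lower bounds are attained by polynomial complementarity problems.

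**KEYWORDS:** diagonal damping, local error bound, nonisolated solutions, worst-case rate

## INTRODUCTION

The nonlinear complementarity problem

$$F(x)\geqslant0,\quad Z(x)\geqslant0,\quad Z(x)^{\mathrm T}F(x)=0, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R^n$ locally Lipschitz and $Z:\mathbb R^n\to\mathbb R^n$ of class $C^1$, is equivalent to $G(x)=0$, where $g_i=\min\{z_i,f_i\}$. A Levenberg-Marquardt step for this equation solves

$$(V^{\mathrm T}V+D)d=-V^{\mathrm T}G(x), \tag{2}$$

where $V$ is a generalized Jacobian and $D$ is a damping matrix. Chen and Gao [1], following Ref. 2, take $D=\operatorname{diag}(\lambda_i^kg_i(x_k))$, with a separate parameter for each component and each iteration. They obtain local linear convergence when the generalized Jacobians at the solution are nonsingular. They also study scalar damping with a line search.

For $D=\mu I$, nonsingularity is unnecessary. Yamashita and Fukushima [3] and Fan and Yuan [4] proved quadratic convergence for smooth equations under a local error bound, which permits nonisolated solutions. Hölder error bounds are treated in Ref. 5, and Ref. 6 surveys the subject. The closest work on matrix damping that we know [7, 8] takes $D=\mu L^{\mathrm T}L$, where $L$ may be singular but its kernel meets that of the Jacobian trivially.

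These results do not cover componentwise damping. If the $\lambda_i^k$ are bounded, the entries of $D$ are $O(r)$, where $r=\|G(x)\|$. Their ratios, however, may be unbounded, and the small entries may change position at every step. We measure this by an exponent $s\geqslant0$:

$$D=D^{\mathrm T},\qquad c_1r^{1+s}I\preceq D\preceq c_2rI, \tag{3}$$

with fixed $c_1,c_2>0$.

Table 1 gives our results for exact steps when $G$ has a Lipschitz Jacobian and a local error bound near a solution $x^\star$. Every entry is attained. The coordinate-regular solutions in the last column form an open dense subset of the solutions near $x^\star$.

**Table 1** Worst-case behaviour of $\|G(x_k)\|$ under (3), with the line search of Ref. 1.

| | symmetric $D$ | diagonal $D$ | diagonal $D$, $x^\star$ coordinate-regular |
|---|---|---|---|
| $0\leqslant s<1$ | order $2-s$ | order $2$ | order $2$ |
| $s=1$ | linear | linear | order $2$ |
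| $1<s<3/2$ | $k^{-1/(s-1)}$ | $k^{-1/(s-1)}$ | order $4-2s$ |
| $s=3/2$ | $k^{-2}$ | $k^{-2}$ | linear |
| $3/2<s<2$ | $k^{-1/(s-1)}$ | $k^{-1/(s-1)}$ | $k^{-1/(2s-3)}$ |
| $s\geqslant2$ | $x_k$ need not converge | $x_k$ need not converge | $x_k$ need not converge |

Without the line search, local convergence is guaranteed in exactly those cells that show an order. Thus diagonal damping with unit steps passes at $s=1$ directly from quadratic convergence to possible divergence. The advantage of diagonal matrices comes from a bound on weighted least-norm solutions known from interior point theory [9–12].

The next section collects the tools. We then state the methods and prove the upper bounds, including an extension to piecewise smooth problems for $s<1$. The last section gives the matching examples.

## PRELIMINARIES

Vector norms are Euclidean and matrix norms are spectral. The solution set is $S$, and $r_k=\|G(x_k)\|$. We write $A\lesssim B$ if $A\leqslant CB$ in a sufficiently small neighbourhood of $x^\star$, where $C$ depends only on the problem and the fixed parameters. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

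**Definition 1** A solution $x^\star$ satisfies *condition (E)* if, near $x^\star$, $G$ has a Lipschitz continuous Jacobian $J$ and $\operatorname{dist}(x,S)\leqslant\kappa\|G(x)\|$ for some $\kappa>0$.

The smoothness requirement holds, for instance, when $F$ and $Z$ have Lipschitz Jacobians and $x^\star$ is strictly complementary.

**Proposition 1 (cf. Ref. 13)** *Under (E), the nonzero singular values of $J(y)$ are at least $1/\kappa$ for every solution $y$ near $x^\star$.*

*Proof:* Let $v$ be a unit vector orthogonal to $\ker J(y)$, and let $y_\tau$ be a solution nearest to $y+\tau v$. Since $\|y_\tau-y\|\leqslant2\tau$, we have $J(y)(y_\tau-y)=O(\tau^2)$, and hence $v^{\mathrm T}(y_\tau-y)=o(\tau)$. Therefore
$$\tau-o(\tau)\leqslant\|y+\tau v-y_\tau\|\leqslant\kappa\tau\|J(y)v\|+o(\tau).\qquad\square$$

For a matrix $B$, let $B_K$ consist of the columns indexed by $K$. Let $\chi(B)$ be the largest norm of a pseudoinverse $B_K^+$ over those $K$ whose columns form a basis of the range of $B$, with $\chi(0)=0$.

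**Proposition 2 (Refs. 9–12)** *Let $D$ be a positive diagonal matrix, and let $b$ be in the range of $B$. The minimizer $u$ of $u^{\mathrm T}Du$ subject to $Bu=b$ is a convex combination of the basic solutions of $Bu=b$. In particular, $\|u\|\leqslant\chi(B)\|b\|$.*

The function $\chi$ is not locally bounded, even on matrices of fixed rank. This motivates the next definition.

**Definition 2** A solution is *coordinate-regular* if the same sets of columns of $J(y)$ are linearly independent for all solutions $y$ near it.

**Proposition 3** *Under (E), the coordinate-regular solutions are relatively open and dense in $S$ near $x^\star$. If $x^\star$ is coordinate-regular, then $\chi(J(y))$ is bounded for solutions $y$ near $x^\star$.*

*Proof:* Independent columns remain independent under small perturbations. In any relatively open subset of $S$, a point with the largest number of independent column sets is therefore coordinate-regular. Openness follows from the definition. Near a coordinate-regular solution the bases $K$ are fixed, and each $J(y)_K^+$ is continuous. □

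We also use an elementary fact about positive sequences $r_k\downarrow0$. For $q>0$, the inequality $r_k-r_{k+1}\gtrsim r_k^{1+q}$ implies $r_k=O(k^{-1/q})$. The reverse inequality implies $\liminf k^{1/q}r_k>0$. Both follow by summing the increments of $r_k^{-q}$.

## DAMPED LEVENBERG-MARQUARDT METHODS AND THEIR CONVERGENCE

As in Ref. 1, let $V(x)$ be the set of matrices whose $i$th row is $\nabla z_i(x)^{\mathrm T}$ if $z_i(x)\leqslant f_i(x)$, and belongs to the B-subdifferential $\partial_{\mathrm B}f_i(x)$ otherwise. Allowing both kinds of row when $z_i(x)=f_i(x)$ gives the set $\bar V(x)$. The map $\bar V$ is upper semicontinuous with compact values.

Under (E) we have $V(x)=\{J(x)\}$ near $x^\star$. Indeed, in the first case $z_i-g_i$ has a minimum at $x$, and in the second case $f_i=g_i$ near $x$.

**Algorithm 1** Unit steps

Step 1: Choose $x_0$ and set $k:=0$.

Step 2: If $r_k=0$, stop. Otherwise choose $V_k\in V(x_k)$ and any $D_k$ satisfying (3), and compute $d_k$ from (2).

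Step 3: Set $x_{k+1}=x_k+d_k$, increase $k$, and return to Step 2.

**Algorithm 2** Line search

Steps 1 and 2: As above, with fixed $\alpha,\beta,\gamma\in(0,1)$.

Step 3: If $\|G(x_k+d_k)\|\leqslant\gamma r_k$, put $t_k=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\|G(x_k+td_k)\|^2\leqslant r_k^2+2\alpha t\,G(x_k)^{\mathrm T}V_kd_k. \tag{4}$$
Set $x_{k+1}=x_k+t_kd_k$, increase $k$, and return to Step 2.

An algorithm is *locally convergent* at $x^\star$ if, for every neighbourhood $W$ of $x^\star$, all its sequences started close enough to $x^\star$ stay in $W$ and converge to a solution or stop at one. Rates refer to infinite sequences.

In the following lemmas we assume (E), and $x\notin S$ is close to $x^\star$. We write $G=G(x)$, $J=J(x)$ and $w=G+Jd$, so that (2) becomes
$$Dd=-J^{\mathrm T}w. \tag{5}$$
Let $\bar x$ be a solution nearest to $x$. Let $P$ be the orthogonal projector onto the range of $J(\bar x)$, and put $N=(I-P)J$. The first lemma adapts the arguments of Refs. 3, 4.

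**Lemma 1** *If (3) holds, then*
$$G^{\mathrm T}w=\|w\|^2+d^{\mathrm T}Dd\lesssim r^3,\qquad \|d\|\lesssim r^{1-s/2}, \tag{6}$$
$$\|N\|\lesssim r,\qquad\|(I-P)G\|\lesssim r^2,\qquad\|Pw\|\lesssim r^2, \tag{7}$$
$$\|w\|\lesssim r^2+r\|d\|. \tag{8}$$
*If also $s<2$, then $\|G(x+d)\|\lesssim(r+\|d\|)^2$.*

*Proof:* The identity in (6) follows from (5). The step $d$ minimizes $\|G+Ju\|^2+u^{\mathrm T}Du$. For $u=\bar x-x$ we have $\|u\|\lesssim r$ and $\|G+Ju\|\lesssim r^2$. This proves the first inequality in (6), and (3) gives the second.

The first two estimates in (7) follow from $\|J-J(\bar x)\|\lesssim r$ and $G=J(\bar x)(x-\bar x)+O(r^2)$. Next, $\|Dd\|^2\leqslant\|D\|\,d^{\mathrm T}Dd\lesssim r^4$. Proposition 1 and (5) give
$$\|Pw\|\leqslant\kappa\|J(\bar x)^{\mathrm T}w\|\lesssim\|Dd\|+r\|w\|\lesssim r^2.$$
Since $(I-P)w=(I-P)G+Nd$, we obtain (8). The last assertion follows from $G(x+d)=w+O(\|d\|^2)$. □

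The next lemma improves (6) for diagonal damping. It applies Proposition 2 to a reference matrix $B$, because $\chi(J)$ itself cannot be controlled.

**Lemma 2** *Let $D$ be diagonal and satisfy (3). For any $n\times n$ matrix $B$, with $\varepsilon=\|J-B\|$,*
$$\|d\|\lesssim\varepsilon r^{1-s}+(1+\chi(B))\,(1+r^{(1-s)/2})\,(r+\varepsilon\|d\|). \tag{9}$$

*Proof:* Write $d=u+v$, where $u$ minimizes $u^{\mathrm T}Du$ subject to $Bu=Bd$. Then $Bv=0$ and $v^{\mathrm T}Du=0$. Since $\|Jd\|=\|w-G\|\leqslant2r$, Proposition 2 gives
$$\|u\|\leqslant\chi(B)(2r+\varepsilon\|d\|).$$
Put $y=(I-P)G+Nu$, so that $(I-P)w=y+Nv$ and $\|y\|\lesssim r(r+\|u\|)$. By (5),
$$v^{\mathrm T}Dv=-w^{\mathrm T}Jv=-(Pw)^{\mathrm T}(J-B)v-(y+Nv)^{\mathrm T}Nv\leqslant\varepsilon\|Pw\|\|v\|+\tfrac14\|y\|^2.$$
Using (3) and (7), we get $r^{1+s}\|v\|^2\lesssim\varepsilon r^2\|v\|+r^2(r+\|u\|)^2$. Hence
$$\|v\|\lesssim\varepsilon r^{1-s}+r^{(1-s)/2}(r+\|u\|).$$
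Adding the bounds for $u$ and $v$ proves (9). □

**Lemma 3** *Let $s<2$ and $0<p\leqslant1$. Suppose that $\|d\|\lesssim r^p$ for all the damping matrices in use. Then Algorithm 2 is locally convergent, its limit $x_\infty$ satisfies $\|x_k-x_\infty\|\lesssim r_k^p$, and*
$$t_k\gtrsim\min\{1,r_k^{1-2p}\}. \tag{10}$$
*The rate is as follows.*

(i) *If $p>1/2$, the two algorithms coincide near $x^\star$ and $r_{k+1}\lesssim r_k^{2p}$.*

(ii) *If $p=1/2$, then $r_k\to0$ Q-linearly.*

(iii) *If $p<1/2$, then $r_k=O(k^{-1/(1-2p)})$.*

*Proof:* By (6), $r^2/2\leqslant-G^{\mathrm T}Jd\leqslant r^2$ and $\|w\|=o(r)$. For $0<t\leqslant1$,
$$\|G(x+td)\|\leqslant(1-t)r+t\|w\|+O(t^2r^{2p}).$$
If $t\leqslant c\min\{1,r^{1-2p}\}$ with $c$ small, the right side is at most $(1-\frac{1+\alpha}2t)r$. When $t\leqslant1-\alpha$, the square of this is at most $(1-2\alpha t)r^2$, so (4) holds. This proves (10).

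Either acceptance test gives $r_k-r_{k+1}\gtrsim t_kr_k$. By concavity of $r^p$,
$$\|x_{k+1}-x_k\|\lesssim r_k^{p-1}(r_k-r_{k+1})\leqslant(r_k^p-r_{k+1}^p)/p.$$
By induction, the iterates stay within $O(r_0^p)$ of $x_0$. They therefore converge, with the stated bound on $\|x_k-x_\infty\|$.

Moreover, $r_k-r_{k+1}\gtrsim\min\{r_k,r_k^{2-2p}\}$. This gives $r_k\to0$, (ii) and (iii). If $p>1/2$, Lemma 1 gives $\|G(x+d)\|\lesssim r^{2p}=o(r)$, which proves (i). □

**Theorem 1** *Assume (E) and $s<2$. Then Algorithm 2 is locally convergent. If $s<1$, so is Algorithm 1, and $r_{k+1}\lesssim r_k^{2-s}$. For Algorithm 2, the residuals converge Q-linearly if $s=1$, and $r_k=O(k^{-1/(s-1)})$ if $1<s<2$.*

*Proof:* Apply Lemma 3 with $p=1-s/2$, using (6). □

For diagonal matrices there is no loss of order when $s<1$, at any solution.

**Theorem 2** *Assume (E), let $s<1$, and let all $D_k$ be diagonal. From every starting point close enough to $x^\star$, the iterates of either algorithm converge Q-quadratically to a solution.*

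*Proof:* By Theorem 1 and Lemma 3, all steps are unit steps and $x_k\to x_\infty\in S$. Lemmas 1 and 3 give
$$\|x_{k+1}-x_\infty\|\lesssim r_{k+1}^{1-s/2}\lesssim(r_k+\|d_k\|)^{2-s}.$$
Since $2-s>1$, it follows that
$$\|x_k-x_\infty\|\lesssim r_k+\|d_k\|. \tag{11}$$
Apply Lemma 2 with the fixed matrix $B=J(x_\infty)$. By (11), $\varepsilon\lesssim r_k+\|d_k\|\to0$. Also $r_k^{1-s}\to0$. Thus (9) gives $\|d_k\|\leqslant O(r_k)+o(\|d_k\|)$, and so $\|d_k\|=O(r_k)$. Using (11) and Lemma 1 again,
$$\|x_{k+1}-x_\infty\|=O(r_{k+1})=O(r_k^2)=O(\|x_k-x_\infty\|^2).$$
The constants in this last line may depend on $x_\infty$. □

**Theorem 3** *Assume (E), let $x^\star$ be coordinate-regular, let $s<2$, and let all $D_k$ be diagonal. Then $\|d\|\lesssim r^{\min\{1,2-s\}}$, and Algorithm 2 has the rates in the last column of Table 1. If $s<3/2$, Algorithm 1 is locally convergent with the same rates.*

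*Proof:* Take $B=J(\bar x)$ in Lemma 2. Then $\varepsilon\lesssim r$, and $\chi(B)$ is bounded by Proposition 3. The coefficient of $\|d\|$ on the right of (9) tends to zero, so
$$\|d\|\lesssim r^{2-s}+r+r^{(3-s)/2}.$$
The last term is the geometric mean of the first two. Now apply Lemma 3. □

For $0<s\leqslant1$, coordinate-regularity is also necessary for any uniform improvement of the step bound in (6).

**Theorem 4** *Assume (E), let $0<s\leqslant1$, and suppose that $x^\star$ is not coordinate-regular. Then there are nonsolutions $x\to x^\star$ and diagonal matrices satisfying (3) for which $\|d\|\asymp r^{1-s/2}$.*

*Proof:* Some column set $K$ is dependent at $x^\star$ but independent at a sequence of solutions $y\to x^\star$. The least singular value $\sigma$ of $J(y)_K$ is then positive and tends to zero. Let $\ell$ and $v$ be corresponding left and right unit singular vectors, with $v$ extended by zero outside $K$.

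Put $x=y+\sigma^{2/s}J(y)^+\ell$. By Proposition 1,
$$\sigma\asymp r^{s/2},\qquad G=r\ell+O(r^2),\qquad\|J-J(y)\|\lesssim r.$$
Let $D$ have entries $c_1r^{1+s}$ on $K$ and $c_2r$ elsewhere. If $\sigma\|d\|\geqslant r/4$, we are done by (6).

Otherwise, the columns in $K$ contribute at most $(\sigma+O(r))\|d\|\leqslant r/2$ in absolute value to $\ell^{\mathrm T}Jd=-r+O(r^{3/2})$. The part of $d$ outside $K$ therefore has norm $\gtrsim r$. By (6), $G^{\mathrm T}w\gtrsim r^3$, and hence $\ell^{\mathrm T}w\gtrsim r^2$. Now (5), (8) and $s\leqslant1$ give
$$r^{2+s/2}\lesssim\sigma\ell^{\mathrm T}w=w^{\mathrm T}J(y)v=-v^{\mathrm T}Dd+O(r\|w\|)\lesssim r^{1+s}\|d\|+r^3.$$
Thus $\|d\|\gtrsim r^{1-s/2}$. □

We now allow $G$ to be nonsmooth at $x^\star$. Suppose that $Z$ has a Lipschitz Jacobian and that each $f_i$ is the maximum of finitely many functions with Lipschitz gradients. A *selection* is a map $H$ whose $i$th component is either $z_i$ or one of the functions defining $f_i$.

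**Theorem 5** *For such data, let $x^\star\in S$. Suppose that every selection with $H(x^\star)=0$ and $H'(x^\star)\in\bar V(x^\star)$ satisfies*
$$\operatorname{dist}(x,S\cap H^{-1}(0))\lesssim\|H(x)\|.$$
*If $s<1$ and all $D_k$ are diagonal, then both algorithms are locally Q-quadratically convergent.*

*Proof:* Each $V\in V(x)$ equals $H'(x)$ for a selection with $H(x)=G(x)$. There are finitely many selections, and $\bar V$ has a closed graph. Hence, for $x$ near $x^\star$, this $H$ is among those in the hypothesis. It satisfies (E) for its own zero set, and $\|G\|\lesssim\|H\|$ near $x^\star$.

Lemma 1, applied to $H$, gives $\|d\|\lesssim r^{1-s/2}$ and $\|G(x+d)\|\lesssim(r+\|d\|)^2=o(r)$. So unit steps are accepted. Summing them shows that the iterates stay near $x^\star$ and converge, with $\|x_k-x_\infty\|\lesssim r_k^{1-s/2}$. The proof of Theorem 2 now applies with the finitely many matrices $B=H'(x_\infty)$. □

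**Remark 1** The error bounds in Theorem 5 hold whenever all matrices in $\bar V(x^\star)$ are nonsingular, as assumed in Ref. 1.

**Remark 2** Let $0\leqslant s<1$ and $\lambda_i\geqslant0$. Theorem 2 applies to the safeguarded rule $D=\operatorname{diag}(\lambda_i|g_i|)+r^{1+s}I$. It also applies to Marquardt's scaling [14] in the form $D_{ii}=r\max\{(J^{\mathrm T}J)_{ii},r^s\}$, even if some columns of $J$ vanish at the solution.

## WORST-CASE EXAMPLES

**Theorem 6** *Fix $\alpha,\beta,\gamma\in(0,1)$. Each of the following occurs for some problem (1) with $Z(x)=x$ and polynomial $F$, some solution satisfying (E), and suitable $c_1,c_2$ and $D_k$.*

(i) *Any given rate in Table 1 is attained, up to constant factors, from starting points arbitrarily close to $x^\star$.*

(ii) *For any $s\geqslant1$, Algorithm 1 with diagonal damping is not locally convergent. If $s\geqslant3/2$, the solution can be coordinate-regular.*

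(iii) *For any $s\geqslant2$, both algorithms have bounded nonconvergent sequences starting arbitrarily close to a coordinate-regular solution. Here $D_k=\lambda\operatorname{diag}(g_i(x_k))$, with any fixed $\lambda>0$.*

The proof consists of five examples. In each we specify a polynomial map $G$, and all iterates and trial points lie in a bounded set. Translating this set far into the positive orthant and taking the translated $G$ as $F$ gives $\min\{x,F(x)\}=F(x)$ there.

All components of $G(x_k)$ will be positive, so every diagonal $D_k$ below has the form $\operatorname{diag}(\lambda_i^kg_i(x_k))$ of Ref. 1. For $r\leqslant1$, condition (3) becomes weaker as $s$ grows, so it suffices to prove (ii) and (iii) at the thresholds. A superscript $+$ denotes the next iterate.

The first three examples use $x=(a,b)\in\mathbb R^{n-1}\times\mathbb R$ and
$$g=\|a\|^2-b,\qquad G=n^{-1/2}(g,\dots,g)^{\mathrm T}.$$
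Condition (E) holds at every solution. At a point with $g=r>0$, choose $\xi\in\mathbb R^{n-1}$ and put
$$d=(\xi,\eta),\qquad\eta=2a^{\mathrm T}\xi+r-r^2.$$
Then $g+\nabla g^{\mathrm T}d=r^2$. Hence $d$ solves (2) exactly when
$$Dd=-r^2\nabla g=r^2(-2a,1). \tag{12}$$
For $0<t\leqslant1$,
$$g(x+td)=(1-t)r+tr^2+t^2\|\xi\|^2>0. \tag{13}$$
With $\tau=t(1-r)$, the test (4) becomes
$$t^2\|\xi\|^2\leqslant\Theta(t):=r\left(\sqrt{1-2\alpha\tau}-1+\tau\right),$$
where $\Theta=-\infty$ if the root is not real. The function $\Theta$ is concave, $\Theta(0)=0$, and $\Theta(t)\leqslant(1-\alpha)tr$. For small $t$ and $r$, also $\Theta(t)\geqslant(1-\alpha)tr/2$.

**Example 1** (Symmetric damping.) Let $n=2$, $x^\star=(1,1)$ and $0\leqslant s<2$. This solution is coordinate-regular. Take $\xi=r^{1-s/2}$ and $v=-r^2\nabla g$. Define $D$ by the BFGS formula
$$D=\frac{vv^{\mathrm T}}{v^{\mathrm T}d}+r\left(I-\frac{dd^{\mathrm T}}{\|d\|^2}\right),$$
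so that (12) holds. We have $\|v\|\asymp r^2$, $v^{\mathrm T}d\asymp r^3$ and $\|d\|^2\asymp r^{2-s}$. Therefore
$$\operatorname{tr}D\asymp r,\qquad\det D=r\,v^{\mathrm T}d/\|d\|^2\asymp r^{2+s},$$
which proves (3).

If $s<1$, unit steps are accepted and $r^+=r^2+r^{2-s}$. If $s\geqslant1$, the unit step increases the residual, and (4) forces $t\leqslant(1-\alpha)r^{s-1}$. Then $r^+\geqslant r-(1-\alpha)r^s$ by (13). This attains the rates for symmetric $D$.

On the same problem, $D=rI$ gives $r^+\geqslant r^2/(r+\|\nabla g\|^2)$. So every entry "order 2" is attained as well.

**Example 2** (Diagonal damping with line search.) Let $n=2$, $x^\star=0$ and $1\leqslant s<2$. Fix a small $\delta>0$. For small $r$ we maintain
$$\delta r^{s/2}\leqslant|a|\leqslant(1+\alpha)\delta r^{s/2}. \tag{14}$$
Put $\Delta=|a|+\delta r^{s/2}$, and let $t$ be the smallest power of $\beta$ with $\Theta(t)\geqslant\Delta^2$. The bounds on $\Theta$ show that $t$ exists and that $t\asymp\Delta^2/r\asymp\delta^2r^{s-1}$, with constants independent of $\delta$. Take $\xi=-\operatorname{sgn}(a)\Delta/t$.

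We first check that Algorithm 2 selects this $t$. It satisfies (4). For $j\geqslant1$, concavity gives
$$\Theta(\beta^{-j}t)\leqslant\beta^{-j-1}\Theta(\beta t)<\beta^{-2j}\Delta^2=(\beta^{-j}t)^2\xi^2,$$
so all larger trial steps fail (4). The first test in Step 3 also fails, because $\xi^2\asymp r/t$ and $t$ is small.

Next, (14) and $\Delta^2\leqslant(1-\alpha)tr$ give
$$2|a\xi|=\frac{2|a|}{\Delta}\,\frac{\Delta^2}{t}\leqslant(1-\alpha^2)r,$$
so $\eta\asymp r$. The matrix $D=\operatorname{diag}(2|a|r^2t/\Delta,\ r^2/\eta)$ satisfies (12). Its entries are comparable to $r^{1+s}$ and $r$, so (3) holds.

Finally, $|a^+|=\delta r^{s/2}$ and $(1-t)r\leqslant r^+\leqslant r$. Thus (14) persists when $\delta$ is small. Together with Theorem 1, this gives an exactly linear rate for $s=1$ and the exact rate $k^{-1/(s-1)}$ for $s>1$.

**Example 3** (Divergence of unit steps for $s=1$.) Let $n=4$, $x^\star=0$ and $m_i=|a_i|/\sqrt r$. Suppose that, after renumbering the $a_i$,
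$$m_1\in[0.04,0.07],\qquad m_2\in[0.2,0.26],\qquad m_3\in[0.9,1]. \tag{15}$$
Such points exist arbitrarily close to $0$, since $b$ is free. Take
$$\xi=(-4\sqrt r\operatorname{sgn}a_1,\ -2ra_2,\ -2ra_3).$$
Then $\eta=r(1-8m_1+O(r))\asymp r$. The matrix $D=\operatorname{diag}(m_1r^2/2,\ r,\ r,\ r^2/\eta)$ satisfies (12), and it satisfies (3) with $s=1$.

By (13), the unit step gives $r^+=16r(1+O(r))$. Up to factors $1+O(r)$, the new ratios are $m_2/4$, $m_3/4$ and $1-m_1/4$. In this order they lie in the interiors of the intervals in (15). The residual therefore grows geometrically until it exceeds a fixed positive number, however small $r_0$ is.

**Example 4** (Coordinate-regular solutions.) Let $1<s<2$, $x=(a_1,b_1,a_2,b_2)$ and $x^\star=(1,1,1,1)$. Define
$$e_i=a_i^2-b_i,\quad h_1=a_2e_1,\quad h_2=a_1e_2,\quad G=2^{-1/2}(h_1,h_1,h_2,h_2)^{\mathrm T}.$$
Condition (E) holds. On $S$ near $x^\star$, the gradients of $h_1$ and $h_2$ are $a_2(2a_1,-1,0,0)$ and $a_1(0,0,2a_2,-1)$. Hence $x^\star$ is coordinate-regular.

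Start with $e_1=e_2>0$. When $e_1\geqslant e_2>0$, take $D=\operatorname{diag}(r,r,r^{1+s},r^{1+s})$. Otherwise exchange the two pairs of variables. By symmetry we treat only the first case, in which $e_1\asymp r$.

Put $\rho=r^{2-s}$, $d=(\xi_1,\eta_1,\xi_2,\eta_2)$ and $\ell_i=2a_i\xi_i-\eta_i$. The linearized values of $h_1$ and $h_2$ are
$$w_1=a_2(e_1+\ell_1)+e_1\xi_2,\qquad w_2=a_1(e_2+\ell_2)+e_2\xi_1.$$
Equation (5) is equivalent to
$$\begin{aligned}r\eta_1&=a_2w_1,&r(\xi_1+2a_1\eta_1)&=-e_2w_2,\\ r^{1+s}\eta_2&=a_1w_2,&r^{1+s}(\xi_2+2a_2\eta_2)&=-e_1w_1.\end{aligned}$$

Theorem 3 gives $\|d\|\lesssim\rho$, and (6) gives $\xi_1,\eta_1=O(r)$. Hence $w_1=O(r^2)$ and $w_2=O(r^3)$. It follows that $e_1+\ell_1=O(r\rho)$ and $e_2+\ell_2=O(r^2)$. Since $\ell_1=-(1+4a_1^2)\eta_1+O(r^3)$, we get $\eta_1\asymp r$ and $w_1\asymp r^2$. The last of the four equations now yields
$$(1+4a_2^2)\xi_2=-e_1w_1r^{-1-s}+O(r),\qquad\text{so}\quad-\xi_2\asymp\rho. \tag{16}$$

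After a step of size $t$,
$$e_i^+=(1-t)e_i+\Delta_i,\qquad\Delta_i=t(e_i+\ell_i)+t^2\xi_i^2.$$
Here $e_1+\ell_1=(w_1-e_1\xi_2)/a_2>0$. By (10), $t\rho^2\gtrsim\min\{\rho^2,r\}$, and therefore $r\rho=o(t\rho^2)$. This last relation also holds for $t=1$. Thus
$$0<\Delta_1\leqslant\Delta_2\asymp t^2\rho^2,\qquad r^+\asymp(1-t)r+t^2\rho^2. \tag{17}$$
In particular, $e_1$ and $e_2$ stay positive. If $s<3/2$, then $t=1$ and $r^+\asymp r^{4-2s}$. If $s=3/2$, then $r^+\asymp r$.

Now let $s>3/2$ in Algorithm 2. Since $r^+\leqslant r$, (17) shows that $t=o(1)$. We claim that $1/2\leqslant e_2/e_1\leqslant2$ is preserved. The lower bound persists because $\Delta_2\geqslant\Delta_1$. For the upper bound,
$$e_2^+\leqslant(1+o(1))r\leqslant(\sqrt2+o(1))e_1\leqslant2e_1^+.$$
Therefore $h_2\asymp r$. Since $a_i^+\geqslant(1-t)a_i$, we have $r^+\geqslant(1-t)^2r$ and
$$4tr^2\geqslant(r^+)^2-(1-t)^4r^2\gtrsim h_2\Delta_2\asymp rt^2\rho^2.$$
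Hence $t\lesssim r^{2s-3}$ and $r-r^+\lesssim r^{2s-2}$. This attains the rate $k^{-1/(2s-3)}$ and completes (i).

For (ii), take $s=3/2$ and multiply the two small entries of $D$ by a constant $\delta>0$. On a neighbourhood depending on $\delta$, the same calculation gives $e_1w_1\asymp r^3$ and $-\xi_2\asymp\sqrt r/\delta$, with constants independent of $\delta$. A unit step keeps $e_1,e_2$ positive and gives $r^+\gtrsim r/\delta^2$. For small $\delta$, the residual at least doubles at each step until the iterates leave that neighbourhood.

**Example 5** (Oscillation for $s=2$.) For $A>1$, let
$$G(a,b)=\varphi(b)\,(a,a^3)^{\mathrm T},\qquad\varphi(b)=1+Ab^2.$$
The solution set is the line $a=0$. Every solution satisfies (E) and is coordinate-regular. For small $a>0$ and bounded $b$, the matrix $D=\lambda\operatorname{diag}(g_1,g_2)$ satisfies (3) with $s=2$.

Write $d=(a\zeta,\eta)$ and $q=\varphi'/\varphi$. After division by $\lambda\varphi a^3$, the function minimized by the step is
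$$\frac{\varphi}{\lambda a}(1+\zeta+q\eta)^2+\frac{\varphi a^3}{\lambda}(1+3\zeta+q\eta)^2+\zeta^2+\eta^2.$$
Compare its minimizer with $-(1,q)/(1+q^2)$, the least-norm solution of $1+\zeta+q\eta=0$. This gives $(1+\zeta+q\eta)^2=O(a)$ and $\zeta^2+\eta^2\leqslant(1+q^2)^{-1}+O(a^3)$. So the minimizer tends to that least-norm solution as $a\to0$, uniformly for bounded $b$. The unit step is therefore
$$a^+=a\left(\frac{q^2}{1+q^2}+o(1)\right),\qquad b^+=-T(b)+o(1),$$
where $T$ is the odd function
$$T(b)=\frac q{1+q^2}-b=(2A-1)b-2A^2(1+4A)b^3+O(b^5).$$

For $A$ slightly above $1$, $T$ has a small positive fixed point $b_\ast$, which tends to $0$ as $A\downarrow1$. At this point,
$$T'(b_\ast)=1-4A^2(1+4A)b_\ast^2+O(b_\ast^4)\in(0,1).$$
Choose $A$ and a closed interval $Y\subset(0,\infty)$ around $b_\ast$ so that $T$ maps $Y$ into its interior, and so that $\varphi\leqslant2$ and $q^2<\gamma/4$ on $Y$.

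For small $\bar a$, the set $\{0<a\leqslant\bar a,\ |b|\in Y\}$ is invariant under unit steps, and $r^+\leqslant\gamma r$ on it. Both algorithms therefore take unit steps there. The residuals tend to zero, but $b_k$ changes sign at every step and stays away from $0$. The solution $(0,b_\ast)$ lies in the closure of this set. This proves (iii) and completes the proof of Theorem 6. □
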